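# Bounded Regret or Consensus, but Not Both, in Dynamic Convex Optimization over Peak-Limited Gaussian Links

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study networks in which each agent observes a private sequence of nonnegative convex functions. The functions are fixed in advance and vanish at a common point of a known ball. Agents have unrestricted memory and computation, but they communicate with amplitude-limited signals over a noisy superposition channel. For unknown random consensus matrices and zero-mean noise of bounded variance, independent over time, we give two algorithms. The first has expected regret bounded independently of the horizon $T$. The second makes all agents converge almost surely to the same minimizer of all the functions, with regret $O(\log T)$. Neither needs the solution set to have an interior point. We then prove that the two guarantees cannot be combined on any Gaussian network with fixed doubly stochastic weights: every algorithm that always converges, or always reaches consensus, has worst-case regret $\Omega(\log T)$. For squared loss on these networks, a minimum cut determines the best coefficient of $\log T$ among convergent algorithms within a factor of two, and exactly when there are two agents.

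## I. Introduction

In distributed estimation and learning, measurements often reach the agents of a network as a stream of convex constraints on a common parameter. The adaptive projected subgradient method [2] and its distributed version [3] handle such streams by alternating local corrections with averaging. They serve two goals:

1. *Low cost:* every estimate should fit the data arriving anywhere in the network.
2. *Agreement:* the estimates should settle on a common solution.

For static problems, link noise can be removed by damping the averaging step [4]. Cavalcante and Stańczak [1] carried this idea over to time-varying costs, aiming at estimates as accurate as those obtained without noise. They proved almost sure convergence when the solution set has an interior point. Under a further condition, the limit is in the closure of the set of points that minimize all but finitely many costs. Agrawal *et al.* [5] extended the result to more general wireless channels, again under interior point conditions. These theorems do not bound the cost paid along the way. We show in Section V that the worst-case regret of the scheme in [1] is at least of order $\sqrt T$.

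Other lines of work do not settle what noise costs in this problem. Regret bounds under communication constraints [6], [7] concern compressed messages delivered without error. Coding results for noisy networks [8]–[10] concern inputs that are available from the start. Nested convex body chasing [11] and low-regret cutting-plane methods [12] give horizon-independent bounds for one learner with exact information.

We show that each goal can be met over noisy links: there is an algorithm with bounded regret (Theorem 1), and one that converges to a minimizer of *all* the costs with logarithmic regret (Theorem 2). On peak-limited Gaussian networks, bounded regret excludes both convergence and consensus (Theorem 3), and a minimum cut governs the price of convergence (Theorem 4). The results are information-theoretic. Unlike [1], our algorithms use coding, agent indices and stored constraints, and we make no claim of computational efficiency.

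The conflict has a simple source. An agent that reacts to news within a bounded time also reacts to infinitely many false alarms, so it cannot converge. Because the costs have a common minimizer, however, it can learn to make its false alarms land on nearly feasible points.

Section II collects known facts, and Section III states the problem. Section IV presents the algorithms and theorems, and Section V evaluates them on standard networks. The longer proofs are in the appendices.

## II. Preliminaries

Norms are Euclidean, and $e_1$ is the first basis vector of $\mathbb R^M$. For a nonempty closed convex set $K$, $P_K$ is the projection onto $K$ and $d(\cdot,K)$ is the distance to it. The closed ball of radius $R$ about the origin is $\mathbb B$. A *body* is a nonempty closed convex subset of $\mathbb B$, possibly without interior. Its centroid within its affine hull is $\mathrm{cg}(K)$. The matrix $J$ projects $(\mathbb R^M)^N$ orthogonally onto the vectors whose $N$ blocks are equal.

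**Definition 1** ([1], [3]). A random matrix $P$ is an *$\epsilon$-random consensus matrix*, $0<\epsilon\le1$, if $PJ=J$, $\|\mathbb E[P^T(I-J)P]\|_2\le1-\epsilon$, and $\|\mathbb E[P^TP]\|_2=1$. Its nonzero blocks define the communication graph.

**Fact 1** ([1, Lemma 1]). The mean $\bar P$ of such a matrix satisfies $\bar P^TJ=J$ and $v^T(I-\bar P)v\ge\frac\epsilon2\|(I-J)v\|^2$ for all $v$.

**Fact 2** (Lévy [13]). Let $(\mathcal F_n)$ be a filtration and $A_n\in\mathcal F_{n+1}$. If almost surely only finitely many $A_n$ occur, then $\sum_n\Pr(A_n\mid\mathcal F_n)<\infty$ almost surely.

**Fact 3** (Minkowski [14]). If a body $K$ has width $w$ in a unit direction $u$, then $\max_{y\in K}\langle y-\mathrm{cg}(K),u\rangle\ge w/(M+1)$.

## III. Problem Formulation

There are $N\ge2$ agents. At time $i=0,1,\dots$, agent $k$ learns a convex function $\Theta_k[i]:\mathbb R^M\to[0,\infty)$.

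**Assumption 1.** The functions are deterministic, and the set $\Upsilon^\star$ on which they all vanish meets $\mathbb B$.

We call such a family an *instance*. Following [1], the points of $\Upsilon^\star$ are *ideal estimates*.

At time $i$, agent $k$ transmits $x_k[i]\in\mathbb R^M$ and receives the $k$th block of
$$y[i]=P[i]x[i]+\mathbf n[i],\qquad \|x_k[i]\|\le a. \tag{1}$$
This is the channel of [1] with a peak constraint. Without a power constraint, amplification would remove the noise.

**Assumption 2.** The variables $P[i],\mathbf n[i]$, $i\ge0$, are mutually independent. Each $P[i]$ is an $\epsilon$-random consensus matrix, $\mathbb E\,\mathbf n[i]=0$, and $\mathbb E\|\mathbf n[i]\|^2\le\sigma_n^2$.

Agents know the time, their own indices, and $N,M,R,a,\epsilon,\sigma_n$. They need not know the matrices or their laws. Agent $k$ computes its estimate $h_k[i]$ from a random seed and from the functions and signals it received before time $i$. Its signal $x_k[i]$ may also depend on $\Theta_k[i]$.

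Define the decreasing bodies $K_k[i]=\{h\in\mathbb B:\Theta_k[t](h)=0\text{ for all }t\le i\}$. The loss of agent $j$ and the regret are
$$\ell_j[i]=\max_k d(h_j[i],K_k[i]),\qquad \mathrm{Reg}_p(T)=\sup_{\text{instances}}\ \max_j\ \mathbb E\sum_{i=0}^T\ell_j[i]^p .$$
Our algorithms keep their estimates in $\mathbb B$. If the functions are $G$-Lipschitz there, the global cost $\sum_k\Theta_k[i](h_j[i])$ is at most $NG\,\ell_j[i]$. In our lower bounds, the global cost equals $\ell_j[i]$ at every time that is counted.

An algorithm is *convergent* if, on every instance, each sequence $\{h_j[i]\}$ converges almost surely. It is *consensual* if, on every instance, $h_j[i]-h_k[i]\to0$ almost surely for all $j,k$.

**Definition 2.** A *Gaussian network* has i.i.d. noise with law $\mathcal N(0,\sigma^2I)$, $\sigma>0$, and $P[i]=W\otimes I_M$. Here $W=(w_{kl})$ is a known nonnegative doubly stochastic matrix with $\|W-\mathbf 1\mathbf 1^T/N\|_2<1$. For a nonempty proper set $S$ of agents, put
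$$D(S)=\frac{2a^2}{\sigma^2}\sum_{k\notin S}\Big(\sum_{l\in S}w_{kl}\Big)^2,\qquad D_\star=\min_SD(S),\qquad D_\circ=\min_S\big(D(S)+D(S^c)\big).$$
Gaussian networks satisfy Assumption 2, and $D_\star>0$ by (4) below.

## IV. Proposed Algorithms and Their Limits

### A. Building blocks

**Lemma 1.** Under Assumption 2, for integers $b,q\ge1$, any $C_0(b+q)$ prescribed channel uses suffice for every agent to send $b$ arbitrary bits to all agents. The probability that any agent decodes anything incorrectly is at most $2^{-q}$. The constant $C_0$ is polynomially bounded in $N$, $1/\epsilon$ and $\sigma_n/a$.

We call this operation an *exchange*. A decoded string that is not a legal message is replaced by a fixed legal one.

**Lemma 2.**

1. For each integer $b\ge0$ there is a family $\mathcal H_b$ of at most $2^{(M+1)(b+4)}$ closed halfspaces with the following property. For every body $K$ and $y\in\mathbb B$, some $H\in\mathcal H_b$ satisfies $H\supset K$ and $d(y,H)\ge d(y,K)-R2^{-b}$. We call $H$ a *cut of $K$ at $y$*.
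2. If bodies $K_1\supset\dots\supset K_n$ satisfy $d(\mathrm{cg}(K_t),K_{t+1})\ge\delta>0$ for all $t<n$, then $n\le1+M(M+1)^M\ln(1+R/\delta)$.
3. Let $\xi$ and $\xi'$ be uniform on the ball and on the sphere of radius $\varrho>0$ about the origin, respectively. Put
$$\mathsf s(K)=\mathbb E\,P_K(\xi),\qquad\Psi(K)=\mathbb E\,d(\xi,K)^2,\qquad\Lambda(K)=\frac M{2\varrho}\mathbb E\,d(\xi',K)^2 .$$
Then $\mathsf s(K)\in K$, $\Psi(K)\le R^2+\varrho^2$, and $\Lambda(K)\le M(R^2+\varrho^2)/(2\varrho)$ for every body $K$. For bodies $K'\subset K$,
$$\|\mathsf s(K')-\mathsf s(K)\|\le\Lambda(K')-\Lambda(K),\qquad\|\mathsf s(K')-\mathsf s(K)\|^2\le\Psi(K')-\Psi(K).\tag{2}$$

*Proof of Lemmas 1 and 2:* See Appendix I.

Part 2 is the centroid bound of Gollapudi *et al.* [12] in the form we need. The first inequality in (2) adapts the Steiner point argument of [11].

### B. Bounded regret

The first algorithm works at all scales $m\ge1$ simultaneously. As in noisy search [15], it keeps retesting what it has been told.

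Scale $m$ uses the channel at the times $i$ for which $2^{m-1}$ is the largest power of two dividing $i+1$. Put $\delta_m=R2^{-m^2}$ and $\mathcal G_m=\mathcal H_{m^2}$. Members of different families $\mathcal G_m$ are regarded as distinct. Define $p_m$ by
$$6|\mathcal G_m|\,p_m=2^{-m-2(N+1)m^3}.\tag{3}$$
At scale $m$, time is divided into *cycles* of length $\lambda_m$, and these are grouped into *periods* of $|\mathcal G_m|$ cycles.

**Algorithm A.** A cycle that starts at time $u$ contains three exchanges.

1. *Poll.* Take the next $H\in\mathcal G_m$ in a fixed cyclic order. Each agent $k$ announces whether $K_k[u]\subset H$.
2. *Query.* Each agent $j$ draws a time $t$ uniformly from the preceding cycle. It announces a point $z_j$, from a fixed net of $\mathbb B$, within $\delta_m$ of $h_j[t]$. In the first cycle, $z_j=0$.
3. *Reply.* For every $j$, each agent $k$ announces a cut in $\mathcal G_m$ of $K_k[u]$ at $z_j$.

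By Lemma 1, we can take $\lambda_m=O(2^mm^3)$ so that a cycle *fails*, meaning that one of its exchanges does, with probability at most $p_m$. At the end of the cycle, agent $j$ *marks* the $N$ replies to its own query. It also marks the polled halfspace if it decoded a positive answer.

The *score* of $H\in\mathcal G_m$ is the largest $n\ge0$ such that $H$ was marked in at least $n/2$ of the last $n$ periods. The current period is included, and periods before time zero have no marks. The *weight* of $H$ is $m^3$ times its score.

At time $i$, agent $j$ finds the least integer $z\ge0$ for which the halfspaces of weight greater than $z$ have a common point in $\mathbb B$. It outputs the centroid of their intersection with $\mathbb B$.

**Theorem 1.** Under Assumptions 1 and 2, Algorithm A satisfies
$$\sup_T\mathrm{Reg}_p(T)\le C(p,N,M,\epsilon,\sigma_n/a)\,R^p<\infty\qquad\text{for every }p>0 .$$

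*Proof:* See Appendix II.

### C. Convergence to an ideal estimate

**Algorithm B.** Divide time into frames $n=1,2,\dots$, with frame $n$ starting at $t_n$. Throughout frame $n$, an agent outputs $\mathsf s(O)$, where $O$ is the intersection of $\mathbb B$ with its latest copies of all messages numbered below $n$. It outputs $0$ if $O$ is empty.

Message $n$ of agent $k$ is a cut in $\mathcal H_{\lceil2\log_2n\rceil}$ of $K_k[t_n]$ at its current estimate. Frame $n$ is one exchange with failure probability at most $(n+1)^{-4}$. It carries message $n$ and repeats message $n-2^{\lfloor\log_2n\rfloor}$ when that number is positive. Its length is $O(C_0M\ln(n+1))$.

**Theorem 2.** Under Assumptions 1 and 2, with $\varrho=R$, all estimates of Algorithm B converge almost surely to the same point of $\Upsilon^\star$. For $T\ge2$ and an absolute constant $C$,
$$\mathrm{Reg}_1(T)\le C\,C_0M^2R\ln T .$$

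*Proof:* See Appendix III.

### D. The price of agreement

**Theorem 3.** Consider any Gaussian network and any algorithm, possibly with shared seeds.

1. If the algorithm is convergent, then $\liminf_T\mathrm{Reg}_p(T)/\ln T\ge R^p/D_\star$ for all $p\ge1$.
2. If it is consensual, then $\liminf_T\mathrm{Reg}_p(T)/\ln T\ge R^p/D_\circ$ for all $p\ge1$.
3. In either case, there are an instance and an agent $j$ such that, almost surely, $\sum_i\ell_j[i]^p=\infty$ for all $p>0$.

*Proof:* See Appendix IV.

The argument is related to Lorden's bound on detection delay [16] and to the coordinated attack problem [17]. Here false alarms carry no cost, so their rarity must be deduced from convergence or consensus alone.

**Theorem 4.** On a Gaussian network, let $c_\star$ be the infimum of $\limsup_T\mathrm{Reg}_2(T)/\ln T$ over convergent algorithms. In every dimension $M$,
$$\frac{R^2}{D_\star}\le c_\star\le\frac{2R^2}{D_\star},\qquad\text{and }c_\star=\frac{R^2}{D_\star}\text{ if }N=2 .$$
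The upper bounds are approached by algorithms whose estimates converge almost surely to a common ideal estimate.

*Proof:* See Appendix V.

**Remark 1.** Finite capacity alone does not cause the conflict. Suppose that exchanges have finite rate but no errors. Run the cycles of Algorithm A, querying the current estimate. Let $O[i]$ be the intersection of $\mathbb B$ with all replies so far, and output $\mathsf s(O[i])$ with $\varrho=R$. The agents agree, and they converge by (2). A loss above $4\delta_m$ at time $i$ forces $\Lambda(O[i+2\lambda_m])-\Lambda(O[i])>\delta_m$. This happens at most $2\lambda_mMR/\delta_m$ times. Since $\sum_m\delta_{m-1}^2\lambda_m/\delta_m<\infty$, the regret $\mathrm{Reg}_2$ is bounded.

## V. Exemplary Application: Standard Gaussian Networks

### A. Effect of the topology

For two agents with cross weight $w$, Theorem 4 gives $c_\star=R^2\sigma^2/(2a^2w^2)$.

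On a ring of $N\ge4$ agents with weights $1/3$, we have $D_\star=4a^2/(9\sigma^2)$, so $c_\star$ stays bounded as $N$ grows. For $W=\mathbf 1\mathbf 1^T/N$, we have $D_\star=2a^2(N-1)/(N^2\sigma^2)$, so $c_\star$ grows linearly in $N$. The spectral gap ranks these two networks in the opposite order. Full mixing is costly here because it dilutes the signal of a single informed agent.

### B. Comparison with damped averaging

The scheme of [1] damps the received signals with gains satisfying $\sum_i\beta[i]^2<\infty$. Although it does not observe the peak constraint, it has
$$\mathrm{Reg}_p(T)\ge(1-o(1))R^p\sqrt T\qquad(p\ge1).$$

To see this, take at least $\sqrt T/3$ disjoint windows of length $\lfloor\sqrt T\rfloor$ in $[T/2,T]$. One of them has $\sum\beta[i]^2=o(T^{-1/2})$, hence $\sum\beta[i]=o(1)$ by Cauchy–Schwarz. Let it start at $\nu$. Consider two instances in which all functions vanish, except that agent $k$ has $\|h\mp Re_1\|$ from time $\nu$ on.

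An agent $j\ne k$ moves by $\beta[i](y_j[i]-h_j[i])$. By [1, Eq. (28)], the second factor has a uniformly bounded second moment. The expected total movement of agent $j$ in the window is therefore $o(1)$. Its estimate at time $\nu$ is the same in both instances, whose solutions are $2R$ apart. The bound follows.

## VI. Conclusions

For convex costs fixed in advance with a common minimizer in a known ball, noisy links permit bounded regret. They also permit almost sure agreement on an ideal estimate, without an interior point. On peak-limited Gaussian networks, agreement costs $\Theta(\log T)$ in regret. We have not closed the factor of two in Theorem 4 for $N\ge3$. The constant in Theorem 1 is very large, and whether bounded regret can be attained efficiently remains open.

## Appendix I: Proof of Lemmas 1 and 2

*Proof of Lemma 1.* We first compute the logical OR of one bit per agent. Agents holding a one start *active*. There are $N-1$ stages, each of
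$$n_0=\lceil2^{20}N^4(N+\sigma_n^2/a^2)/\epsilon^2\rceil$$
channel uses. Active agents send $ae_1$, and the others send zero. An inactive agent becomes active if the average of its first received coordinate over the stage exceeds $a\epsilon/(4N)$.

Let $S$ be the active set and $v=a\mathbf 1_S\otimes e_1$. Fact 1 gives, at every time,
$$\sum_{k\notin S}\langle e_1,(\bar Pv)_k\rangle=\frac1a v^T(I-\bar P)v\ge\frac{a\epsilon\,|S|(N-|S|)}{2N}.\tag{4}$$
If $S$ is nonempty and proper, the average of some inactive agent thus has mean at least $a\epsilon/(2N)$. If $S$ is empty, all means vanish. Given the earlier stages, each average has variance at most $(Na^2+\sigma_n^2)/n_0$. By Chebyshev's inequality, with probability at least $1-2^{-16}$, all averages deviate from their means by less than $a\epsilon/(4N)$. Every agent then ends with the correct OR.

The Gilbert–Varshamov bound gives a code of length $n=6(b+q+N)$ with $2^b$ words and minimum distance greater than $n/4$. Each agent in turn sends its codeword by $n$ OR operations, while the others input zeros. Decoding fails only if more than $n/8$ operations fail. This has probability at most $2^n2^{-16n/8}=2^{-n}$. A union bound over the senders finishes the proof. ∎

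*Proof of Lemma 2.* 1) Use the halfspaces $\{\langle\cdot,u\rangle\le t\}$, where $u$ ranges over a $2^{-b-2}$-net of the unit sphere and $t$ over the multiples of $R2^{-b-1}$ in $[-R,R]$. The net can be chosen with at most $(1+2^{b+3})^M$ points. If $y\notin K$, rounding the best separating direction loses at most $2R\cdot2^{-b-2}$. Rounding the offset upward loses at most $R2^{-b-1}$. If $y\in K$, take $t=R$.

2\) Let $K^\delta$ denote the closed $\delta$-neighborhood of $K$, and put $g=\mathrm{cg}(K_t)$. There is a unit vector $u$ with $K_{t+1}^\delta\subset\{\langle\cdot-g,u\rangle\le0\}$. Let $w$ be the width of $K_t$ in direction $u$. By Fact 3, the maximum of $\langle\cdot-g,u\rangle$ on $K_t^\delta$ is at least $(w+2\delta)/(M+1)$.

Shrink $K_t^\delta$ toward a maximizer by the factor $1/(M+1)$. The resulting set lies in $K_t^\delta\cap\{\langle\cdot-g,u\rangle\ge0\}$. Hence
$$\mathrm{vol}\,K_{t+1}^\delta\le\big(1-(M+1)^{-M}\big)\mathrm{vol}\,K_t^\delta .$$
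All these volumes lie between those of balls of radii $\delta$ and $R+\delta$, which gives the claim.

3\) Convexity gives $\mathsf s(K)\in K$. The bounds on $\Psi$ and $\Lambda$ follow by comparison with any fixed point of $K$. Since $P_{K'}\xi\in K$, the projection inequality gives
$$\|P_{K'}\xi-P_K\xi\|^2\le d(\xi,K')^2-d(\xi,K)^2 .$$
Jensen's inequality yields the second part of (2).

The gradient of $\frac12d(y,K)^2$ is $y-P_Ky$, and $\mathbb E\xi=0$. The divergence theorem therefore gives
$$\mathsf s(K)=-\frac M{2\varrho}\,\mathbb E\Big[\frac{\xi'}{\varrho}\,d(\xi',K)^2\Big].$$
Subtracting the formulas for $K$ and $K'$, and using $d(\cdot,K')\ge d(\cdot,K)$, proves the first part. ∎

## Appendix II: Proof of Theorem 1

Fix an instance and an agent $j$. No constant below depends on the instance or on $R$.

Order the cycles of all scales by starting time, breaking ties arbitrarily. The inputs of a cycle depend only on earlier cycles and its own random draws. Its channel variables are independent of these. A scale-$m$ cycle therefore fails with conditional probability at most $p_m$. Consequently, for any finite set of cycles,
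$$\Pr(\text{all of them fail})\le\text{the product of their values }p_m.\tag{5}$$

Call $H$ *valid* at time $i$ if $H\supset K_k[i]$ for some $k$. Validity is deterministic and, once acquired, permanent. Introduce the following notation.

- $\mathcal U[i]$ is the collection of halfspaces used to compute $h_j[i]$.
- $\mathcal T[i]$ is the collection marked by agent $j$ in successful cycles completed before time $i$. It grows with $i$, and its members are valid.
- $Z[i]$ is the total weight of the halfspaces outside $\mathcal T[i]$.

Halfspaces of weight greater than $Z[i]$ belong to $\mathcal T[i]$, so they contain $\Upsilon^\star\cap\mathbb B$. Hence
$$\text{every halfspace of weight greater than }Z[i]\text{ lies in }\mathcal U[i].\tag{6}$$

*Step 1: the weight caused by errors has an exponential tail.* Fix $i$. Let $f_m$ be the largest $f\ge0$ such that at least $f$ completed cycles failed in the last $2f$ periods of scale $m$.

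Let $n$ be the largest score in $\mathcal G_m\setminus\mathcal T[i]$, or zero if that set is empty. Let $f$ count the completed failed cycles in the last $n$ periods. All marks of these halfspaces come from failed cycles. Thus $f\ge n/2$, which implies $f\le f_m$. A cycle makes at most $N+1$ marks, so the scores in $\mathcal G_m\setminus\mathcal T[i]$ sum to at most $2(N+1)f$. Therefore
$$Z[i]\le\sum_m2(N+1)m^3f_m .$$

By (5) and $\binom{2f|\mathcal G_m|}{f}\le(6|\mathcal G_m|)^f$, the sequence $(f_m)$ takes a given value with probability at most $\prod_m(6|\mathcal G_m|p_m)^{f_m}$. Now (3) gives
$$\mathbb E\,2^{Z[i]}\le\prod_{m\ge1}\sum_{f\ge0}2^{-mf}<4.\tag{7}$$

*Step 2: valid information is rarely discarded.* The *age* of a valid $H\in\mathcal G_m$ is the index of the current period minus that of the period in which $H$ became valid. Call time $i$ *exceptional* if $\mathcal U[i]$ omits a member of $\mathcal T[i]$ or a valid halfspace of age at least two.

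If $H\in\mathcal T[i]$ has age zero or one, its score is at least two. By (6) and (7), the probability that such an $H$ makes time $i$ exceptional is at most $4\cdot2^{-2m^3}$.

If $H$ has age $n\ge2$, it was polled while valid in each of the last $n-1$ complete periods. Its score is at least $n$ unless at least $(n-1)/2$ of those cycles failed. By (5)–(7), it is omitted with probability at most
$$(2\sqrt{p_m})^{n-1}+4\cdot2^{-nm^3}\le5\cdot2^{-(n-1)m^3}.$$

Each age lasts at most $|\mathcal G_m|\lambda_m$ steps. The expected number of exceptional times is thus at most a constant times
$$\sum_m|\mathcal G_m|^2\lambda_m2^{-m^3},$$
which is finite because $|\mathcal G_m|^2\lambda_m=2^{O(m^2)}$.

*Step 3: few error patterns matter.* Fix $m$, and call $i$ *lossy* if $\ell_j[i]>4\delta_m$. By Lemma 2.1, some valid $H\in\mathcal G_m$ then excludes $h_j[i]$, so $H\notin\mathcal U[i]$. Unless $i$ is exceptional, this $H$ has age at most one.

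The nonexceptional lossy times therefore lie in a *deterministic* set of size at most $2|\mathcal G_m|^2\lambda_m=:2^{Q_m}$, where $Q_m=O(m^2)$. By (7), the expected number of times in this set with $Z[i]>Q_m$ is at most four.

Call a lossy time *ordinary* if it is not exceptional and $Z[i]\le Q_m$. At such a time,
$$\mathcal U[i]=\mathcal T[i]\cup F,\qquad F=\mathcal U[i]\setminus\mathcal T[i].$$
The *pattern* $F$ satisfies $\sum_{H\in F}m(H)^3\le Q_m$, where $m(H)$ is the scale of $H$. For every $\eta>0$, the number of sets satisfying this inequality is at most
$$2^{\eta Q_m}\prod_{l\ge1}\big(1+2^{-\eta l^3}\big)^{|\mathcal G_l|}.$$
The product is finite. Since $\eta$ is arbitrary, there are only $2^{o(m^2)}$ possible patterns.

*Step 4: each pattern is corrected quickly.* Call a scale-$m$ cycle *productive* if the time that agent $j$ samples from it is ordinary and the next cycle succeeds. The sample is uniform and $p_m\le1/2$, so
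$$\mathbb E\,\#\{\text{ordinary times}\}\le2\lambda_m\,\mathbb E\,\#\{\text{productive cycles}\}.$$

Let $t$ be the time sampled from a productive cycle. Rounding the query loses at most $2\delta_m$, and rounding the cut loses at most $\delta_m$. One reply $H$ therefore satisfies
$$d(h_j[t],H)\ge\ell_j[t]-3\delta_m>\delta_m .$$
It joins $\mathcal T$ at the end of the next cycle.

Group the productive cycles by the parity of their index and by the pattern at the sampled time. Within a group, the bodies $\mathbb B\cap\bigcap\mathcal U[t]$ are nested. Each is at distance greater than $\delta_m$ from the centroid of its predecessor. By Lemma 2.2, each group has $O(m^2)$ members.

Combining Steps 2–4 gives
$$\mathbb E\,\#\{i:\ell_j[i]>4\delta_m\}\le2^{o(m^2)}.$$
Since $\ell_j[i]\le2R\le4\delta_0$, where $\delta_0=R$, we conclude that
$$\mathbb E\sum_i\ell_j[i]^p\le(4R)^p\sum_{m\ge1}2^{-p(m-1)^2+o(m^2)}<\infty .\qquad∎$$

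## Appendix III: Proof of Theorem 2

Let $O_n$ be the intersection of $\mathbb B$ with the messages numbered below $n$, as actually sent. Regardless of decoding errors, these are nested bodies containing $\Upsilon^\star\cap\mathbb B$. Put $g_n=\mathsf s(O_n)$. By (2), the sequence $(g_n)$ has finite length, so it converges.

Suppose $2^l\le n<2^{l+1}$ with $l\ge1$. Messages numbered below $2^{l-1}$ were repeated in frames $2^{l-1},\dots,2^l-1$. Thus every copy used in frame $n$ was received in a frame of index at least $n/4$.

Let $G_n$ be the event that no frame with index in $[n/4,n]$ fails. Then $\Pr(G_n^c)=O(n^{-3})$. On $G_n$, all agents output $g_n$ in frame $n$ and $g_{n+1}$ in frame $n+1$. Message $n+1$ of agent $k$ is then a cut at $g_{n+1}$, and it contains $g_{n+2}$. For $i$ in frame $n$,
$$\begin{aligned}d(g_n,K_k[i])&\le\|g_n-g_{n+1}\|+d(g_{n+1},K_k[t_{n+1}])\\&\le\|g_n-g_{n+1}\|+\|g_{n+1}-g_{n+2}\|+R/n^2\\&\le\Lambda(O_{n+2})-\Lambda(O_n)+R/n^2=:\Delta_n .\end{aligned}\tag{8}$$
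On every sample path,
$$\sum_n\Delta_n\le C_\varrho:=M(R^2+\varrho^2)/\varrho+2R.\tag{9}$$

Frames meeting $[0,T]$ have length $O(C_0M\ln T)$. The events $G_n^c$ contribute $O(C_0MR)$ to the expected total loss. With $\varrho=R$, (8) and (9) prove the regret bound.

Almost surely $G_n$ holds for all large $n$. All estimates then converge to $\hat h=\lim g_n$. For fixed $k$ and $t$, (8) gives $d(\hat h,K_k[t])\le\lim\Delta_n=0$. Hence $\hat h\in\Upsilon^\star$. ∎

## Appendix IV: Proof of Theorem 3

In the convergent case, put $D=D_\star$; in the consensual case, put $D=D_\circ$. Let $S$ attain the corresponding minimum, and fix $k\in S$ and $j\notin S$. For $0<c<1/D$, define
$$\nu_1=2,\qquad\nu_{n+1}=\nu_n+\lceil c\ln\nu_n\rceil,\qquad Y_n=\{\nu_n,\dots,\nu_{n+1}-1\}.$$
A *variant at $\nu$* of an instance is an instance that differs from it only in the functions of agent $k$ from time $\nu$ on. We drive all runs by the same seeds and noise.

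**Claim.** Fix an instance $\mathcal I$, a number $\eta\in(0,1)$, and an integer $r$. For each $n$, fix $r$ variants at $\nu_n$, indexed by $v$. For every large $T$, there is a window $Y_n\subset[T/2,T]$ such that
$$\Pr\Big(\max_{i\in Y_n}\|h_j^v[i]-h_j[i]\|>2\eta\Big)\le3\eta\quad\text{for every }v.\tag{10}$$
Here a superscript $v$ denotes the run on variant $v$, and no superscript denotes the run on $\mathcal I$.

*Proof.* Let $\mathcal F_n$ be generated by the seeds and the noise before $\nu_n$. For the run on $\mathcal I$, define
$$A_n=\begin{cases}\{\max_{i\in Y_n}\|h_j[i]-h_j[\nu_n]\|>\eta\}&\text{in the convergent case},\\ \{\max_{i\in Y_n}\|h_j[i]-h_k[i]\|>\eta\}&\text{in the consensual case}.\end{cases}$$
Almost surely only finitely many $A_n$ occur. Thus $\Pr(A_n)\to0$, and $\sum_n\Pr(A_n\mid\mathcal F_n)<\infty$ almost surely by Fact 2.

Fix $n$ and $v$. Construct a *shifted run* on $\mathcal I$, with signals $\tilde x$, by adding $u[i]$ to the noise for $i\in Y_n$. For receivers $l\notin S$, define recursively
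$$u_l[i]=\sum_{l'\in S}w_{ll'}\big(x^v_{l'}[i]-\tilde x_{l'}[i]\big).$$
By induction on time, the agents outside $S$ behave exactly as in run $v$.

For $l\in S$, put $u_l[i]=0$ in the convergent case. In the consensual case, put
$$u_l[i]=\sum_{l'\notin S}w_{ll'}\big(x_{l'}[i]-\tilde x_{l'}[i]\big),$$
so that the agents in $S$ behave as in the original run. In both cases, $u[i]$ is determined by the seeds and earlier noise. The peak constraint gives $\|u[i]\|^2\le2\sigma^2D$.

Let $\tilde A_n^v$ be the event $A_n$ for the shifted run. Outside $A_n\cup\tilde A_n^v$, both $h_j^v[i]$ and $h_j[i]$ are within $\eta$ of one point, namely $h_j[\nu_n]$ or $h_k[i]$. It therefore suffices to find a window with $\Pr(A_n)\le\eta$ and $\Pr(\tilde A_n^v)\le2\eta$ for all $v$.

Put $\tau=|Y_n|$ and $X=\sigma^{-2}\sum_{i\in Y_n}\langle u[i],\mathbf n[i]\rangle$. Translating the Gaussian variables one time step at a time gives
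$$\Pr(A_n\mid\mathcal F_n)=\mathbb E\Big[\mathbf 1_{\tilde A_n^v}\exp\Big(-X-\sum_{i\in Y_n}\frac{\|u[i]\|^2}{2\sigma^2}\Big)\,\Big|\,\mathcal F_n\Big].$$
The terms of $X$ are martingale differences, so $\mathbb E[X^2\mid\mathcal F_n]\le2D\tau$. Hence $X>2\sqrt{D\tau/\eta}$ has conditional probability at most $\eta/2$.

Let $B_n$ be the event that $\Pr(\tilde A_n^v\mid\mathcal F_n)\ge\eta$ for some $v$, and fix $\theta\in(cD,1)$. On $B_n$, for large $n$,
$$\Pr(A_n\mid\mathcal F_n)\ge\frac\eta2e^{-D\tau-2\sqrt{D\tau/\eta}}\ge\nu_n^{-\theta}.$$
It follows that $\sum_n\mathbf 1_{B_n}\nu_n^{-\theta}<\infty$ almost surely. Thus only $O(T^\theta)$ of the events $B_n$ with $\nu_n\le T$ occur.

The number of windows in $[T/2,T]$ is of order $T/\ln T$. By bounded convergence, the average of $\Pr(B_n)$ over these windows tends to zero. For large $T$, one of them has $\Pr(B_n)\le\eta$ and $\Pr(A_n)\le\eta$. For that window, $\Pr(\tilde A_n^v)\le2\eta$ for all $v$. ∎

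*Parts 1 and 2.* Let all functions in $\mathcal I$ vanish. In two variants, give agent $k$ the function $\|h\mp Re_1\|$ from time $\nu_n$ on. By (10), with probability at least $1-6\eta$, the two estimates of agent $j$ are within $4\eta$ of each other throughout $Y_n$. Their losses then sum to at least $2R-4\eta$ at each time. For small $\eta$ and all large $T$, convexity gives
$$\mathrm{Reg}_p(T)\ge(1-6\eta)(R-2\eta)^p\,c\ln(T/2).$$
Divide by $\ln T$, take the lower limit, and let $\eta\downarrow0$ and $c\uparrow1/D$.

*Part 3.* We construct nested segments $E_r$ and instances $\mathcal I_r$ in which only agent $k$ has nonzero functions. In $\mathcal I_1$, its function is always $d(\cdot,E_1)$, where $E_1=[-Re_1,Re_1]$.

For $r\ge2$, choose $r$ nondegenerate closed subsegments of $E_{r-1}$ at mutual distances at least $4\rho$, for some $\rho\in(0,1]$. Variant $v$ of $\mathcal I_{r-1}$ switches permanently to the distance from subsegment $v$. Apply the Claim with $\eta=\min(\rho/2,1/r)$. Take the window later than all previous ones, and so late that $\rho^r|Y_n|\ge2$.

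In the run on $\mathcal I_{r-1}$, at most one subsegment is at distance less than $2\rho$ from $h_j[i]$ for more than half of $Y_n$. Choose a subsegment for which this event has probability at most $1/r$. Call it $E_r$, and call its variant $\mathcal I_r$. By (10), with probability at least $1-4/r$, the loss on $\mathcal I_r$ is at least $\rho$ for at least half of $Y_n$. The window then contributes at least one to $\sum_i\ell_j[i]^p$ for every $p\le r$.

The limiting family of functions is an instance, because $\bigcap_rE_r\ne\emptyset$. It agrees with $\mathcal I_r$ through the window chosen at stage $r$. Events whose probabilities tend to one occur infinitely often almost surely, so the series diverges for all $p>0$. ∎

## Appendix V: Proof of Theorem 4

The lower bound is Theorem 3.1. For the upper bounds, put $\Gamma=D_\star$ if $N=2$, and $\Gamma=D_\star/2$ otherwise. We speed up Algorithm B by letting agents act on recent constraints once an alarm confirms that something has changed. The announce-and-confirm structure follows Yamamoto and Itoh [18]. Cut-set error exponents for a known source and separate links appear in [10].

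### A. An alarm test

**Lemma 3.** Suppose that each agent of a Gaussian network holds a flag. For every $\gamma\in(0,1)$ and all large $n$, there is a test with at most $n$ channel uses such that:

1. if some flag is up, all agents accept with probability at least $1-\gamma/2$;
2. if no flag is up, some agent accepts with probability at most $e^{-(1-\gamma)\Gamma n}$.

*Proof.* If $N=2$, each agent sends $ae_1$ when its flag is up and $-ae_1$ otherwise. Agent $k$ subtracts its own contribution from the received signal. It accepts if its flag is up or if the average first coordinate exceeds $aw_{kl}-\theta$, where $l\ne k$. The false acceptance exponent is $(2aw_{kl}-\theta)^2/(2\sigma^2)$, which tends to $D(\{l\})$ as $\theta\downarrow0$. A small fixed $\theta>0$ gives both claims.

In general, first exchange the flags with failure probability at most $2^{-\sqrt n}$, using $o(n)$ channel uses. Each agent takes as its *label* the least index whose flag it believes to be up, or $0$ if there is none. For its own index, it uses its true flag.

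Use the remaining time for $\kappa$ rounds of length $n'=n/\kappa-o(n)$, with $n'$ a multiple of $2^N$. Take orthogonal sign sequences $c_0,\dots,c_N$ of length $n'$. In each round, an agent with label $m$ sends $ac_me_1$.

Let $S_m$ be the set of agents with label $m$. By correlating with the sequences, agent $k$ obtains a Gaussian vector with mean $(\sum_{l\in S_m}w_{kl})_{m=0}^N$ and covariance $\sigma^2I/(a^2n')$. Given the labels, these vectors are independent. An agent resets its label to $0$ if its vector is farther than $\theta$ from the basis vector indexed by its label. It accepts if its final label is nonzero.

If some flag is up and the exchange succeeds, all labels agree and are nonzero. The probability of any reset then tends to zero, which proves claim 1.

Suppose no flag is up. Then $m\notin S_m$ for every $m\ge1$. Consider a round in which $r\ge1$ nonzero labels are present. For $k\in S_m$ with $m\ge1$, put $v_k=\sum_{l\notin S_m}w_{kl}$. The mean vector of agent $k$ falls short by $v_k$ in coordinate $m$, and this mass is spread over at most $r$ other coordinates. Its squared distance from the basis vector is therefore at least $(1+1/r)v_k^2$.

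Summing over the agents with nonzero labels gives at least
$$\Big(1+\frac1r\Big)\sum_{m\ge1:\,S_m\ne\emptyset}\frac{\sigma^2D(S_m^c)}{2a^2}\ge\frac{(r+1)\sigma^2D_\star}{2a^2}\ge\frac{\sigma^2D_\star}{a^2}.$$
If no label changes, the stacked vector lies within $\theta\sqrt N$ of the stacked basis vectors. For small $\theta$, the Gaussian tail bound shows that this has conditional probability at most
$$\pi=\exp\Big(-\frac{n'}2\big(\sqrt{D_\star}-a\theta\sqrt N/\sigma\big)^2\Big).$$
Labels change in at most $N$ rounds. Acceptance thus has probability at most $2^\kappa\pi^{\kappa-N}$. Choosing $\kappa$ large and $\theta$ small proves claim 2. ∎

### B. The algorithm

Fix $\varrho>0$, an integer $b\ge0$, and $\gamma\in(0,1/10)$ with $1/\gamma$ an integer. Put
$$\delta=R2^{-b},\qquad V_k[i]=\{H\in\mathcal H_b:H\supset K_k[i]\},\qquad V[i]=\bigcup_kV_k[i].$$
The collections $V_k[i]$ increase. Counting time zero as a change, they change at most $N(|\mathcal H_b|+1)$ times in total. A change of $V_k$ at time $u$ keeps the flag of agent $k$ up during $[u,u+\ln^2(u+2)]$. The flag is down otherwise.

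*Slow layer.* Run Algorithm B on every $(1/\gamma)$th channel use, appending $V_k[t_n]$ to message $n$. This layer computes its cuts at its own estimates, so the analysis and notation of Appendix III apply. Frame $n$ now lasts at most $C_1\ln(n+1)+C_2$ steps, where $C_1$ does not depend on $b$.

*Fast layer.* Divide time into blocks of a constant length $L$, a multiple of $1/\gamma$. Each block uses the collections and flags held at its start. It exchanges the collections $V_k$ with failure probability at most $1/4$, using at most $\gamma L$ channel uses. It also runs Lemma 3 with $(1-2\gamma)L$ uses. Take $L$ large enough for both operations and for $\gamma\Gamma L\ge\ln2$.

At time $i$, agent $j$ inspects the last
$$r_i=\Big\lceil\frac{(1+\gamma)\ln i}{(1-5\gamma)\Gamma L}\Big\rceil$$
complete blocks. They lie in $[i-\tau_i,i]$, where $\tau_i=(r_i+1)L$. Its *gate* is open if it accepted in at least $(1-\gamma)r_i$ of them. The gate stays closed at the finitely many initial times at which this rule is undefined. Let $\hat V$ contain the halfspaces it received in more than half of these blocks.

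Let $A$ be the set that the agent computes in the slow layer, intersected with the members of $\hat V$ if the gate is open. The agent outputs $\mathsf s(A)$, or $0$ if $A$ is empty.

### C. Analysis

Call $i$ *quiet* if no flag is up during $[i-\tau_i,i]$. At a quiet time, say that the fast layer *errs* if the gate is open. The blocks are independent, and each gives a false acceptance with probability at most $e^{-(1-3\gamma)\Gamma L}$. The error probability is at most
$$2^{r_i}e^{-(1-\gamma)(1-3\gamma)\Gamma Lr_i}\le e^{-(1-5\gamma)\Gamma Lr_i}\le i^{-1-\gamma}.$$

At any other time, say that it errs if either of the following occurs:

- the inclusions $V[i-\tau_i]\subset\hat V\subset V[i]$ fail;
- some flag is up throughout $[i-\tau_i,i]$, but the gate is closed.

By Hoeffding's inequality, this has probability at most $2i^{-c}$ for a constant $c>0$. The times that are not quiet lie in a bounded number of intervals $[u,u+O(\ln^2(u+2))]$. Since $\sup_u(u+1)^{-c}\ln^2(u+2)<\infty$, the sum of all error probabilities is bounded uniformly over instances. The same holds for the sum, over all times, of $\Pr(G_n^c)$, where $n$ is the current frame.

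For $i$ in frame $n$, put $Q[i]=O_n\cap\bigcap V[i]$. These bodies are nested, and $O_{n+2}\subset Q[i]\subset O_n$. Suppose that $G_n$ holds and the fast layer does not err. For $i$ beyond a constant independent of the instance, we claim that
$$Q[i]\subset A\subset O_n\cap Q[i-\tau_i].\tag{11}$$

If the gate is open, this follows from the inclusions for $\hat V$. If it is closed, then $A=O_n$, and every change at a time $u\le i-\tau_i$ satisfies $u+\ln^2(u+2)<i$. Since $i-t_{n-1}=O(\ln i)$, this forces $u\le t_{n-1}$ for large $i$. The messages numbered $n-1$ therefore contain $V[i-\tau_i]$, and (11) follows.

By (2), (8) and (11),
$$\|h_j[i]-g_n\|\le\Delta_n,\qquad\ell_j[i]\le2\Delta_n .$$
By the Borel–Cantelli lemma, these inequalities hold for all large $i$ almost surely. All agents thus converge to $\lim g_n\in\Upsilon^\star$.

Lemma 2.1 also gives $\ell_j[i]-\delta\le d(h_j[i],Q[i])$. Combining $\ell^2\le(\ell-\delta)_+^2+2\delta\ell$ with (2) and (11), we obtain
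$$\ell_j[i]^2\le\Psi(Q[i])-\Psi(Q[i-\tau_i])+4\delta\Delta_n .$$
Sum over $i\le T$. Each increment of $\Psi(Q[\cdot])$ is counted at most $\tau_T$ times. The initial times and the error events contribute $O(1)$ in expectation. By (9),
$$\limsup_T\frac{\mathrm{Reg}_2(T)}{\ln T}\le\frac{(1+\gamma)(R^2+\varrho^2)}{(1-5\gamma)\Gamma}+4R2^{-b}C_1C_\varrho .$$
Neither $C_1$ nor $C_\varrho$ depends on $b$. Choosing $\gamma$ and $\varrho$ small, and then $b$ large, brings the right side arbitrarily close to $R^2/\Gamma$. ∎
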